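# Exact Iteration Counts for Fast Cost-Constrained Regression under a Binding Budget

Claude

*Autonomous unpublished manuscript*

**Abstract:** When covariates must be bought, the budget often cannot cover every relevant variable. Fast cost-constrained regression (FCR) is designed for this situation and is observed to stop after a few iterations, yet its known error bounds do not vanish there. We ask whether FCR solves the NP-hard problem at which it is aimed, and how many iterations it takes. We answer both questions for a normalized Gaussian design with $s$ Gaussian coefficients and bounded integer costs. If $n/s^2\to\infty$, FCR reaches the exact global minimizer from every start in $O(\log\log s)$ iterations. If $n$ is of order $s^2$, it cycles forever with probability bounded away from zero. If $n=s^a$ with $a>2$, the number of iterations from zero converges in probability to $\lceil\log_2\{(a-1)/(a-2)\}\rceil$, away from the jumps of this function. In contrast, projected gradient descent from zero never finds the minimizer when $2<a<3$. No gap between the selected and omitted coefficients is assumed.

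*Key words and phrases:* best subset selection, budget, cost constraint, hard thresholding pursuit, iteration complexity, knapsack problem

## 1. Introduction

A clinic that predicts disease from laboratory tests can seldom order every informative test. Some useful variables must be left out, and many candidates for the last few dollars are almost equally good. Variable selection then has to resolve near ties among true signals.

Hyun and Wang (in press) proposed FCR for this task. It alternates between a knapsack problem and a least squares fit. On a diabetes dataset, they found that it needs under ten iterations, while the projected gradient method HCR of Yu, Fu and Liu (2022) needs hundreds. However, their exactness guarantee assumes that the whole true model is affordable. This leaves a natural question. When the budget binds, does FCR find the best affordable model, and why is it so fast?

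### 1.1 Problem Statements

Let $y=X\beta^{true}+\zeta$ with $X\in\mathbb R^{n\times p}$. Variable $j$ costs $c_j$, and a set $T$ is *affordable* if $c(T)=\sum_{j\in T}c_j\le C$. Write $\beta(T)$ for the least squares fit on $T$. The problem is

$$\min_{T:\,c(T)\le C}L(T),\qquad L(T)=\|y-X\beta(T)\|^2/n.\tag{1.1}$$

We denote a minimizer by $T^\dagger$ and put $\beta^\dagger=\beta(T^\dagger)$. With $[s]=\{1,\dots,s\}$, we assume the following.

* **(A1)** The columns $X_j$ are independent Gaussian vectors normalized to length $\sqrt n$, so each is uniform on a sphere. The noise $\zeta\sim N(0,\sigma^2I)$ is independent of $X$.
* **(A2)** For $j\le s$, the coefficients $\beta_j^{true}\sim N(\mu_j,v^2)$ are independent of each other and of $(X,\zeta)$, with $|\mu_j|\le\bar\mu$. The remaining *null* variables have coefficient zero.
* **(A3)** The costs are fixed integers in $\{1,\dots,K\}$, and at least $\alpha s$ variables in $[s]$ cost 1. The budget is an integer with $\alpha\le C/c([s])\le1-\alpha$.

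This is an asymptotic version of Simulation S1 of Hyun and Wang, with the column normalization used in their theory. The constants $\sigma,\bar\mu,K$ and $v,\alpha>0$ are fixed, and $s\to\infty$. The symbol $\lesssim$ hides factors depending only on these constants, and "w.h.p." means with probability tending to one.

### 1.2 Literature review

Problem (1.1) is NP-hard even for equal costs (Natarajan, 1995). In that case FCR is hard thresholding pursuit (Foucart, 2011), or the SDAR algorithm of Huang et al. (2018). The exact recovery results in these papers and in Bouchot, Foucart and Hitczenko (2016) concern a signal that fits within the constraint. Jain, Tewari and Kar (2014) match the optimal loss by enlarging the support, which a budget forbids.

For unequal costs, Hyun and Wang bound the distance from the iterates to the population minimizer $\beta^*$. Their bound contains the distance $R_{\mathcal C}$ from $\beta^{true}$ to the affordable vectors. Under (A1)–(A3), $R_{\mathcal C}$ has order $\sqrt s$, the same order as $\|\beta^*\|$.

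The closest result is that of Yuan, Li and Zhang (2016), who recover the global minimizer for equal costs. Roughly, they require a relative gap between selected and omitted variables that exceeds the restricted isometry constant. Yuan and Li (2022) impose a related gap on the population iterates. Here, neighboring coefficients are about $1/s$ apart, while sampling errors are about $\sqrt{s/n}$, so conditions of this kind call for $n\gtrsim s^3$.

We use several ideas from other settings:

* the isolation argument of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006);
* counting near-optimal solutions through reduced costs, as in Borst et al. (2023);
* planting (Achlioptas and Coja-Oghlan, 2008);
* leave-one-out analysis (El Karoui et al., 2013).

### 1.3 Our contributions

We show that FCR solves (1.1) exactly once $n/s^2\to\infty$, and that no constant multiple of $s^2$ suffices. We then determine its number of iterations and separate it from HCR, as summarized in Table 1. For smaller samples, we bound the number of variables on which it errs. To our knowledge, these results are new even for equal costs.

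**Table 1:** Iterations needed to find $T^\dagger$ from zero when $n=s^a$, w.h.p.

| $a$ | $(3,\infty)$ | $(7/3,3)$ | $(15/7,7/3)$ | $(31/15,15/7)$ |
|---|---|---|---|---|
| FCR | 1 | 2 | 3 | 4 |
| HCR | 1 | never | never | never |

Section 2 describes the iteration, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

## 2. The FCR Iteration

### 2.1 FCR as a map on supports

Write $G=X^\top X/n=I+A$, $b=X^\top y/n$ and $\xi=X^\top\zeta/n$. The matrix $A$ has zero diagonal. Let $\delta(D)$ be the operator norm of its submatrix $A_{DD}$.

For a vector $z$, let $z_T$ be $z$ with the entries outside $T$ set to zero. We always write $w_j=z_j^2$ and $w(T)=\sum_{j\in T}w_j$. The knapsack solution $\mathcal K(z)$ is an affordable set maximizing $w(T)$, with ties broken by a fixed rule.

FCR adds the residual correlations to the current coefficients to form scores, and then solves a knapsack problem:

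$$z(T)=\beta(T)+X^\top\{y-X\beta(T)\}/n=b-A\beta(T),\qquad \Phi(T)=\mathcal K(z(T)).$$

Its iterates are $T_{t+1}=\Phi(T_t)$ and $\beta^t=\beta(T_t)$. The zero start is $T_0=\emptyset$. Note that $z(T)_T=\beta(T)$.

The next lemma compares both the loss and the iteration with a single knapsack problem.

**Lemma 1.** *Let $R$ and $T$ be affordable. Put $z=z(R)$, $g(T)=w(R)-w(T)$, $u=z_T-z_R$ and $e=z(T)-z$. Suppose that $D\supseteq T\triangle R$ and $\delta(R\cup D)\le1/2$, and let $\kappa=\delta(D)+2\delta(R\cup D)^2$. Then:*

(i) *$\beta(T)-\beta(R)=u+e_T$, $\ e=-A(u+e_T)$, and $\|e_T\|\le2\delta(R\cup D)\|u\|$.*

(ii) *$-\kappa\|u\|^2\le L(T)-L(R)-g(T)\le\delta(D)\|u\|^2$.*

(iii) *If also $D\supseteq\Phi(T)\triangle R$, then $g(\Phi(T))\le3\kappa\,w(D)$.*

### 2.2 A motivating example

Take two variables of cost 1, with $C=1$, $A_{12}=-0.2$ and $b=(1,0.9)$. Then $T^\dagger=\{1\}$, but $z(\{1\})=(1,1.1)$ and $z(\{2\})=(1.18,0.9)$. FCR therefore alternates forever. In particular, inequality (2.6) of Hyun and Wang, which says that $T^\dagger$ solves the knapsack problem for its own scores, does not hold for every design.

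A heuristic suggests when such near ties matter. Changing $m$ variables moves each score by about $\sqrt{m/n}$. Scores near the cutoff are about $1/s$ apart, so the next iteration should change about $s\sqrt{m/n}$ variables. Starting from $m_0=s$, this gives

$$m_t=s\sqrt{m_{t-1}/n}=s\,(s/n)^{1-2^{-t}},\tag{2.1}$$

which tends to $s^2/n$. The next section makes this prediction rigorous.

## 3. Theoretical Analysis

Assumptions (A1)–(A3) hold throughout. We begin with a bound that allows $n$ to be nearly linear in $s$.

**Theorem 1.** *Suppose that $s\log p/n\to0$. Then, uniformly over all affordable starts and all $t\ge9\log\log s$,*

$$|T_t\triangle T^\dagger|+\|\beta^t-\beta^\dagger\|^2=O_P\!\left(\frac{s^2\log^2s\,\log p}{n}\right).$$

This bound has no term that persists as $n$ grows. Since $|T_t\triangle T^\dagger|$ is an integer, FCR is exact when the bound tends to zero. The next theorem removes the logarithms from this condition and shows that its order is sharp.

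**Theorem 2.** *Suppose that $\log p\le\sqrt s$.*

(a) *If $n/s^2\to\infty$, then w.h.p. $T^\dagger$ is unique, and $T_t=T^\dagger$ for all affordable starts and all $t\ge9\log\log s$.*

(b) *Suppose that $\gamma\le n/s^2\le1/\gamma$ for a fixed $\gamma\in(0,1)$. With probability bounded away from zero, there are two distinct sets, one of them $T^\dagger$, between which FCR eventually alternates from every start.*

Thus, at $n\asymp s^2$, the behavior in Section 2.2 is not rare, and restarting does not remove it. Our main result describes the trajectory from zero.

**Theorem 3.** *Suppose that $\log p\le\sqrt s$, $n\ge s^2\log^{13}s$ and $T_0=\emptyset$. With $m_t$ as in (2.1), w.h.p. for all $0\le t\le\log s$,*

$$|T_{t+1}\triangle T_t|\le m_t\log^{12}s,$$

*and $|T_{t+1}\triangle T_t|\ge m_t/\log^4s$ whenever $m_t\ge\log^{12}s$.*

**Corollary 1.** *Under the conditions of Theorem 3, let $t^\dagger$ be the first $t$ with $T_t=T^\dagger$. Then w.h.p.*

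$$-1<t^\dagger-\log_2\frac{\log(n/s)}{\log(n/s^2)}<5.$$

*If $n=s^{a+o(1)}$ with $a>2$, and $(a-1)/(a-2)$ is not a power of two, then w.h.p.*

$$t^\dagger=\left\lceil\log_2\frac{a-1}{a-2}\right\rceil.$$

Equivalently, the critical sample size exponent for $t$ iterations is $2+1/(2^t-1)$. Taking $n=\lceil s^2\log^{13}s\rceil$ gives $t^\dagger\sim\log_2\log s$, so the order $\log\log s$ in Theorem 2 cannot be improved.

Finally, consider HCR started at zero. Each iteration takes the gradient step $\beta\mapsto\beta+\omega(b-G\beta)$ and keeps only the coordinates selected by $\mathcal K$. Hyun and Wang use $\omega=1/\{\lambda_{\max}(G)+0.1\}\le10/11$. Let $T^*=\mathcal K(\beta^{true})$ be the support of the population minimizer.

**Proposition 1.** *Under the conditions of Theorem 3, w.h.p. every HCR iterate after the zero start has support $T_1$, for every $\omega\in(0,10/11]$. If also $n=o(s^3)$, then w.h.p. $T^\dagger\ne T_1$ and $T^\dagger\ne T^*$.*

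HCR therefore never improves on its first selection. The statement $T^\dagger\neq T^*$ shows that the exactness of FCR cannot be deduced from selection consistency. Between $s^2\log^{13}s$ and $s^3$, sampling error changes the optimal set, and FCR still finds it.

## 4. Conclusion

Under a binding budget, FCR is an exact solver when $n\gg s^2$, and the square-root recursion (2.1) explains its speed. The results are asymptotic, and we have not optimized the constants or the powers of the logarithms. They cover least squares with independent covariates and bounded integer costs, so correlated proxies and logistic loss remain open. For $n\ll s^2$, Theorem 1 bounds the error, but we have not determined whether FCR stops.

## Supplement

### S1 Preliminaries

We use two standard facts about the design. First, by Vershynin (2012, Theorem 5.58), there is an absolute constant $B_0$ such that, for fixed $D$ and $x\ge0$ with $|D|+x\le n$,

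$$P\big\{\delta(D)>B_0\sqrt{(|D|+x)/n}\big\}\le2e^{-x}.\tag{S.1}$$

Second, the inner product of $X_j$ with a fixed unit vector is symmetric, converges in law to $N(0,1)$, and exceeds $x$ in absolute value with probability at most $2e^{-x^2/2}$.

*Proof of Lemma 1.* The identities in (i) follow from $z(T)=b-A\beta(T)$ and $z(T)_T=\beta(T)$. They give $G_{TT}e_T=-(Au)_T$, and $\|G_{TT}^{-1}\|\le2$.

For (ii), note that $b-G\beta(R)=z_{R^c}$. The loss at the vector $z_T=\beta(R)+u$ is therefore

$$L(R)-2w(T\setminus R)+u^\top Gu=L(R)+g(T)+u^\top Au.$$

Refitting on $T$ lowers it by $(Au)_T^\top G_{TT}^{-1}(Au)_T$, which lies in $[0,2\delta(R\cup D)^2\|u\|^2]$.

For (iii), part (i) gives $\|e_D\|\le\kappa\|z_D\|$, where $\kappa\le1$. Since $\Phi(T)$ is at least as good as $R$ for the scores $z+e$, we have $g(\Phi(T))\le2\|z_D\|\|e_D\|+\|e_D\|^2$. ∎

Define the *pivot* of variable $j$ by

$$a_j(z)=\max_{T\not\ni j,\ c(T)\le C}w(T)-\max_{T\not\ni j,\ c(T)\le C-c_j}w(T).$$

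It does not depend on $z_j$. The difference $w_j-a_j$ is the best knapsack value with $j$ minus the best value without $j$. Let $K_1=4K^3$.

**Lemma 2.** (i) *If $|c(T)-c(T')|\le2K$ and $|T\triangle T'|\ge K_1$, there is a nonempty $E\subseteq T\triangle T'$ with $|E|\le2K$ and $c(E\cap T)=c(E\cap T')$.*

(ii) *$|a_j(z)-a_j(z')|\le K_1\max_{i\ne j}|w_i-w_i'|$.*

*Proof.* (i) Both set differences have at least $K^2$ elements, since otherwise $|T\triangle T'|<K^2+K^3+2K$. Hence one contains $K$ variables of a common cost $k$, and the other contains $K$ variables of a common cost $k'$. Take $k'$ of the former and $k$ of the latter.

(ii) The pivot is continuous and piecewise linear in $w$. Where $w$ is positive with distinct subset sums, each of the two maximizers leaves less than $K$ unspent. They differ in fewer than $K_1$ places, since otherwise the exchange in (i) would improve one of them. The gradient therefore has $\ell_1$ norm at most $K_1$. ∎

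Call an affordable set $T$ *stable* for $z$ if $w(T'\setminus T)\le2w(T\setminus T')$ for all affordable $T'$ with $|T\triangle T'|\le K+1$. The set $\mathcal K(z)$ is stable.

**Lemma 3.** *There are constants $\eta,\lambda_-,\lambda_+>0$ for which $\beta^{true}$ has the following property w.h.p. Let $\|z_{[s]}-\beta^{true}\|^2\le\eta s$ and $\max_{j>s}w_j<\lambda_-$, and let $T$ be stable for $z$. Then:*

* *$T\subseteq[s]$ and $c(T)=C$;*
* *$w_j\ge\lambda_-$ on $T$ and $w_j\le\lambda_+$ off $T$;*
* *at least $\eta s$ unit-cost variables outside $T$ have $w_j\ge\lambda_-$;*
* *$a_j(z)\in[\lambda_-,\lambda_+]$ for all $j\le s$.*

*Proof.* For small $\tau_0$ and large $\tau_1$, w.h.p. every such $z$ satisfies:

(a) Order $s$ unit-cost variables are *low*, meaning $|z_j|\in[\tau_0,2\tau_0]$, and order $s$ are *high*, meaning $|z_j|\in[2\tau_1,3\tau_1]$.

(b) The variables with $|z_j|\ge3K\tau_0$ cost at least $C+\Omega(s)$ in total, and those with $|z_j|\ge\tau_1$ cost at most $C-\Omega(s)$.

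Indeed, the law of large numbers gives these statements for $\beta^{true}$ with a margin $\tau_0/4$ at each endpoint. At most $16\eta s/\tau_0^2$ signal coordinates move by more than this margin, so a small $\eta$ suffices.

By (b), some $k\notin T$ has $|z_k|\ge3K\tau_0$. Stability forbids trading $K$ low variables for $k$, so $T$ contains fewer than $K$ low variables. Adding a low variable shows that $c(T)=C$. Trading $j\in T$ for one shows that $w_j\ge\lambda_-:=\tau_0^2/2$, and hence $T\subseteq[s]$.

By (b) again, $T$ contains a variable with $|z_k|<\tau_1$, so it contains all high variables. Trading $K$ of them for $j\notin T$ gives $w_j\le\lambda_+:=18K\tau_1^2$. Finally, (a) and (b) survive any change in one coordinate. Applying the bounds just proved to $\mathcal K(z)$ as $z_j$ varies bounds the pivot. ∎

We call $\beta^{true}$ *typical* when (a) and (b) hold for all such $z$. The lemma also applies to the problem with the null variables deleted.

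### S2 Proof of Theorem 1

Let $\theta=\sqrt{\log p/n}$. Let $R$ minimize $L$ over the affordable subsets of $[s]$, and put $z=z(R)$. We work on an event $\mathcal E$ of probability $1-o(1)$ on which $\beta^{true}$ is typical and

$$\delta(D)\lesssim\theta\sqrt{|D|}\ \text{ for }|D|\le3Ks,\qquad\|z_{[s]}\|^2\lesssim s,\qquad\|z_{[s]}-\beta^{true}\|^2=o(s),\qquad\max_{j>s}|z_j|=o(1).$$

The first bound follows from (S.1) and a union bound. The next two follow from $\|y\|^2\lesssim ns$ and $z=\beta^{true}+\xi+A\{\beta^{true}-\beta(R)\}$. The last holds because the null columns are independent of the residual, so their scores are $O(\theta\sqrt s)$.

By Lemma 1(ii), $R$ is stable among subsets of $[s]$, so Lemma 3 applies to it.

*Step 1: few variables are nearly tied.* Define

$$M_j=\min\{L(T):T\subseteq[s]\setminus\{j\},\ c(T)\le C\}-L(R).$$

Condition on $X$ and on $b_i$ for $i\in[s]\setminus\{j\}$. Since $L(T)=\|y\|^2/n-b_T^\top G_{TT}^{-1}b_T$, the quantity $M_j$ is a nonnegative convex function of $b_j$. When $j\in R$, it has the subgradient $2z_j$. Hence the values of $b_j$ with $j\in R$, $w_j\ge\lambda_-$ and $M_j\le x$ have total length $O(x)$.

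When $\delta([s])\le1/2$, the vector $b_{[s]}$ given $X$ is Gaussian with covariance at least $v^2I/4$. Thus $b_j$ has a bounded conditional density, and

$$P(\mathcal E,\ j\in R,\ M_j\le x)\lesssim x.$$

In particular, w.h.p. $M_j\ge s^{-2}$ for all $j\in R$. Integrating the bound gives

$$Q:=s+\sum_{j\in R}1/M_j=O_P(s\log s).$$

*Step 2: quadratic growth.* For affordable $T$, let $m(T)=|T\triangle R|+w(T\triangle R)\lesssim s$. By Lemma 3,

$$w(T\triangle R)=g(T)+2w(T\setminus R)\le g(T)+2\lambda_+|T\triangle R|.\tag{S.2}$$

Partition $T\triangle R$ into sets $E$ with $|E|\le K_1$ and $R\triangle E$ affordable. To do so, return single elements of $R\setminus T$ to $T$ while $c(T)\le C-K$. Then split off exchanges from Lemma 2(i) until fewer than $K_1$ elements remain.

If $E\subseteq[s]$ and $j\in E\cap R$, Lemma 1(ii) and (S.2) give

$$g(R\triangle E)\ge M_j/2-O(\theta).$$

The same holds if $E$ contains null variables. Replacing them by unused unit-cost variables with $w_k\ge\lambda_-$ preserves affordability and decreases $g$.

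Now sum over the pieces. We have $|T\triangle R|\le(K+1)|R\setminus T|$, and the Cauchy–Schwarz inequality gives $\sum_{R\setminus T}M_j\ge|R\setminus T|^2/Q$. Hence, for a constant $B$,

$$g(T)\ge m(T)^2/(BQ)-B\theta\,m(T)\tag{S.3}$$

whenever $w(T\triangle R)\le4\lambda_+|T\triangle R|$. In the other case, (S.2) gives $g(T)\gtrsim m(T)$, so (S.3) holds as well.

*Step 3: contraction.* Let $T'=\Phi(T)$, $m=\max\{m(T),m(T')\}$ and $\nu=\max\{(Q\theta)^2,1/s\}$. Either $m=0$ or $m\ge1$. Apply Lemma 1(iii) with $D=(T\triangle R)\cup(T'\triangle R)$. Together with (S.3), it gives

$$m(T')^2\lesssim Q(\theta m^{3/2}+\theta^2sm)\le\nu^{1/2}m^{3/2}+\nu m.$$

Therefore $m(T')/\nu\lesssim\max\{1,m(T)/\nu\}^{3/4}$. Since $m(T_0)/\nu\lesssim s^2$, we obtain $m(T_t)\lesssim\nu$ for $t\ge9\log\log s$.

Since $L(T^\dagger)\le L(R)$, Lemma 1(ii) gives the same inequality with $T=T'=T^\dagger$, so $m(T^\dagger)\lesssim\nu$. If $\nu=1/s$, these quantities are below one and hence zero. In either case they are $O(Q^2\theta^2)$. Finally, $\|\beta(T)-\beta(R)\|^2\le4m(T)$ by Lemma 1(i). ∎

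### S3 Proof of Theorem 2

Here $s^2/n$ is bounded, and constants may depend on its bound.

We first construct a *planted model* in which the signal scores are independent of the design. Draw $z_{[s]}$ from the law in (A2), independently of $(X,\zeta)$. Let $R\subseteq[s]$ be an affordable set determined by $z_{[s]}$. With all vectors and matrices restricted to $[s]$, generate $y$ from the coefficients

$$z+h,\qquad h=-G^{-1}(Az_{R^c}+\xi).$$

Then $b=z+Az_R$ on $[s]$. Hence $\beta(R)=z_R$ and $z(R)=z$ on $[s]$. We extend $z$ to all of $z(R)$.

**Lemma 4.** *There is a random variable $\Lambda$ in the planted model, with $\log\Lambda=O_P(s/\sqrt n)$, for which the following holds. If a property $\mathcal P$ of $(X,y)$ implies that $\Phi$ has at most $k$ periodic points, then*

$$P(\mathcal P)\ge k^{-1}E_{\rm planted}\big[\Lambda\,\mathbf 1\{\mathcal P\text{ holds and }R\text{ is periodic}\}\big].$$

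*Proof.* Fix $(X,\zeta)$ and restrict to $[s]$. The map $z\mapsto z+h$ is piecewise affine. Its Jacobian is $\det G_{RR}/\det G$, which is at least one by the Hadamard–Fischer inequality. On the displayed event the map is at most $k$-to-one, because the data and $R$ determine $z$. A change of variables gives the inequality, with $\Lambda$ the ratio of the Gaussian densities at $z+h$ and $z$:

$$-v^2\log\Lambda=(z-\mu)^\top h+\|h\|^2/2.$$

Both $\|A\|$ and $\|\xi\|$ are $O_P(\sqrt{s/n})$, so $\|h\|=O_P(s/\sqrt n)$. Using $G^{-1}=I-G^{-1}A$, we get

$$(z-\mu)^\top h=-(z-\mu)^\top Az_{R^c}+O_P(s/\sqrt n).$$

The entries $A_{ij}$ with $i<j$ are centered and uncorrelated, with variance $1/n$. Given $z$, the first term on the right therefore has second moment at most $2\|z-\mu\|^2\|z\|^2/n$. ∎

For a price $\lambda\in[\lambda_-,\lambda_+]$, let $\rho_j=|w_j-\lambda c_j|$ for $j\le s$ and $\rho_j=\lambda/2$ for $j>s$. Put

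$$\rho(D)=\sum_{j\in D}\rho_j,\qquad H=\{j\le s:w_j\ge\lambda c_j\},\qquad U=\lambda C+\rho(H).$$

If every null variable has $w_j\le\lambda/2$, then

$$w(T)\le U-\rho(T\triangle H)-\lambda\{C-c(T)\},\tag{S.4}$$

with equality for $T\subseteq[s]$. Call $(z_{[s]},R,\lambda)$ *$B$-regular* if:

* $\|z_{[s]}\|^2\le Bs$ and $U-w(R)\le B/s$;
* for every integer $m\ge1$, at most $e^{Bm}$ sets $D\subseteq[s]$ have $\rho(D)\le m^2/s$.

**Lemma 5.** *For all $B,\varepsilon>0$ there is $B'$ such that the following holds for large $s$. Given any $B$-regular triple, with probability at least $1-\varepsilon$, inequality (S.4) holds and $g(T)\le B'/\sqrt n$ for every minimizer $T=T^\dagger$ and every iterate $T=T_t$ with $t\ge9\log\log s$, from any start.*

*Proof.* Constants here depend on $B$ and $\varepsilon$. As in S2, the null scores are $o_P(1)$, which gives (S.4). Hence $\rho(T\triangle R)\le g(T)+2B/s$ for affordable $T$.

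Let $\mathcal D_m=\{D\subseteq[p]:\rho(D)\le m^2/s\}$. Redefine $m(T)$ as the least integer $m\ge1$ with $T\triangle R\in\mathcal D_m$. Then $m(T)\lesssim s$ for affordable $T$.

Consider $m\lesssim s$ and $D\in\mathcal D_m$. Every subset of $D$ is in $\mathcal D_m$, so $2^{|D\cap[s]|}\le e^{Bm}$. Also, $D$ contains $O(m^2/s)$ null variables. Therefore

$$|D|\lesssim m,\qquad w(D)\le\lambda K|D|+\rho(D)\lesssim m,\qquad\log|\mathcal D_m|\lesssim m+\frac{m^2\log p}{s}\lesssim m^{3/2}.$$

By (S.1), with probability at least $1-\varepsilon/2$, all such $m$ and $D$ satisfy

$$\delta(D)\lesssim m^{3/4}/\sqrt n,\qquad\delta(R\cup D)^2\lesssim(s+m^{3/2})/n=o(1).$$

Thus $\kappa\lesssim m^{3/4}/\sqrt n$. For $T'=\Phi(T)$ and $m=\max\{m(T),m(T')\}$, Lemma 1(iii) gives

$$g(T')\lesssim m^{7/4}/\sqrt n,\qquad\text{and hence}\qquad m(T')^2\lesssim m^{7/4}.$$

It follows that $m(T')\lesssim m(T)^{7/8}$. So $m(T_t)\lesssim1$ for $t\ge8\log\log s$, and one more iteration gives $g\lesssim n^{-1/2}$. For $T^\dagger$, use Lemma 1(ii) with $T=T'=T^\dagger$. ∎

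*Choice of price.* Sort $[s]$ by decreasing $w_j/c_j$. Let $H$ be the shortest initial segment costing at least $C-K$, and let $\lambda$ be its last ratio. Then $r=C-c(H)\in\{1,\dots,K\}$. By (a) and (b) in Lemma 3, w.h.p. $9K\tau_0^2\le\lambda\le\tau_1^2$ and order $s$ unit-cost variables lie in $[s]\setminus H$.

Condition on such $H$ and $\lambda$, and on the last index of $H$. The other signal scores are then independent, each restricted to its side of the price. Their $\rho_j$ have densities bounded above and below on a fixed interval $[0,x_0]$. Hence $Ee^{-s\rho_j/m}\lesssim m/s$, and

$$E\,\#\{D\subseteq[s]:\rho(D)\le m^2/s\}\le e^m\prod_{j\le s}\big(1+Ee^{-s\rho_j/m}\big)\le e^{O(m)}.\tag{S.5}$$

By Markov's inequality and a sum over $m$, the counting condition fails with arbitrarily small probability when $B$ is large.

*Part (a).* Let $R$ maximize $w$ over the affordable subsets of $[s]$. Adding to $H$ the $r$ omitted unit-cost signal variables with smallest $\rho_j$ shows that $U-w(R)=O_P(1/s)$. Thus the triple is $B$-regular with probability at least $1-\varepsilon$ for large $B$.

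In the problem restricted to $[s]$, each pivot is independent of its own score, and w.h.p. all pivots are at least $\lambda_-$. After enlarging $B$, a union bound gives $\min_j|w_j-a_j|\ge1/(Bs)$ with probability at least $1-\varepsilon$. Then every other affordable $T\subseteq[s]$ has $g(T)\ge1/(Bs)$. By (S.4), so does every affordable set containing a null variable.

Since $B'/\sqrt n=o(1/s)$, Lemma 5 forces $T_t=T^\dagger=R$. As $\varepsilon$ is arbitrary, (a) holds w.h.p. in the planted model. Lemma 4, with $k=1$ and $\Lambda\to1$ in probability, transfers it to the original model.

*Part (b).* Fix a constant $W\ge1$, to be chosen last. Let $\mathcal O$ be the following event:

* Exactly $r+1$ variables in $[s]\setminus H$ have $\rho_k\le4Wc_k/s$, and all of them cost 1.
* Of these, $r-1$ have $\rho_k\le W/s$.
* The other two, labeled $i$ and $j$ with $w_i>w_j$, have $\rho_i,\rho_j\in[2W/s,(2W+1)/s]$.

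There are order $s^{r+1}$ choices for these variables, each with probability of order $s^{-r-1}$. So $P(\mathcal O)$ is bounded below by a positive constant depending on $W$.

On $\mathcal O$, use the new price $\lambda'=w_i$. Its set $S=H'$ costs exactly $C$. Put $R=(S\setminus\{i\})\cup\{j\}$, and let $R=\emptyset$ off $\mathcal O$. On $\mathcal O$,

$$U'-w(R)=w_i-w_j\le1/s,\qquad\rho_k'\ge\max\{W/s,\rho_k/4\}\quad(k\ne i,j).$$

Given $\mathcal O$ and the $r+1$ special variables, the other $\rho_k$ stay independent and become stochastically larger. So (S.5) holds for $\rho'$ with a constant free of $W$. Hence there is $B$, not depending on $W$, for which $\mathcal O$ occurs and $(z_{[s]},R,\lambda')$ is $B$-regular with probability bounded away from zero. Fix such a triple.

We have $\Phi(R)\ne R$, because $w_i>w_j$. By Lemma 1(i) and the bound $\delta([s])^2\lesssim1/s$, which holds w.h.p.,

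$$z_i(S)^2-z_j(S)^2=4A_{ij}z_iz_j+O(1/s).$$

Since $\sqrt nA_{ij}$ is asymptotically standard normal and $n\le s^2/\gamma$, this is negative with probability at least some $2\varepsilon>0$ that does not depend on $W$. In that case $\Phi(S)\ne S$.

Take $B'$ from Lemma 5 for this $B$ and $\varepsilon$, and choose $W>1+B'/\sqrt\gamma$. By (S.4), any affordable $T$ with $g(T)\le B'/\sqrt n$ satisfies

$$\rho'(T\triangle S)+\lambda'\{C-c(T)\}<W/s,$$

so $T\in\{R,S\}$. With conditional probability at least $\varepsilon$, therefore, $T^\dagger\in\{R,S\}$ and every trajectory eventually alternates between $R$ and $S$. Lemma 4, with $k=2$ and $\log\Lambda=O_P(1)$, completes the proof. ∎

### S4 Proof of Theorem 3

Put $\ell=\log s$, $x=\ell^4/\sqrt n$ and $d_t=|T_t\triangle T_{t-1}|$. Write $z^t=z(T_t)$, with squares $w^t$ and pivots $a^t$. Call an instance *tame* if $\|\zeta\|\le2\sigma\sqrt n$ and, for all $i,j\le s$,

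$$|\beta^{true}_j|\le\ell,\qquad|A_{ij}|\le\ell/\sqrt n,\qquad|\xi_j|\le\ell/\sqrt n.$$

This holds w.h.p. The absolute row sums of $A$ on $[s]$ are then at most $\ell^{-5}$. The identity

$$z(T)=\beta^{true}+\xi+A\{\beta^{true}-z(T)_T\}\tag{S.6}$$

gives $z_j(T)=\beta_j^{true}+o(1)$, uniformly over $T\subseteq[s]$ and $j\le s$.

W.h.p., every null column has a projection of length $O(\sqrt s)$ on the span of $X_1,\dots,X_s,\zeta$. Hence

$$\max_{j>s}|X_j^\top(y-X\beta)|/n\lesssim\ell s/\sqrt n=o(1)\tag{S.7}$$

for all $\beta$ supported on $[s]$ with $\|\beta\|_\infty\le2\ell$. By Lemma 3, FCR never selects a null variable, so we delete these variables.

Let $\mathcal G_t$ be the event that the instance is tame, $\beta^{true}$ is typical, and $|w_j^r-a_j^r|\ge x$ for all $j$ and all $r<t$.

**Lemma 6.** *Take an instance in $\mathcal G_t$. Replace $(X_j,\beta_j^{true})$ by $(X_j',\beta_j')$, and suppose that the new instance, marked by primes, is tame. Then, uniformly in $r\le t$, we have $|T_r\triangle T_r'|\le K_1$ and*

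$$a_j'^{\,r}=a_j^r+o(x),\qquad z_j'^{\,r}=\beta_j'+\sum_{i\ne j}A_{ji}'(\beta_i^{true}-\beta_i^r)+O(\ell^2/\sqrt n).$$

*Proof.* We use induction, starting from $T_0=T_0'$. Suppose that $|T_r\triangle T_r'|\le K_1$, and let $\epsilon=\max_{k\ne j}|z_k^r-z_k'^{\,r}|$. Subtract the two versions of (S.6). The indices in $(T_r\triangle T_r')\cup\{j\}$ contribute $O(\ell^2/\sqrt n)$, and the others contribute at most $\ell^{-5}\epsilon$. Thus $\epsilon\lesssim\ell^2/\sqrt n$.

The same splitting in row $j$ gives the formula for $z_j'^{\,r}$. Also, $\max_{k\ne j}|w_k^r-w_k'^{\,r}|\lesssim\ell\epsilon=o(x)$, so Lemma 2(ii) gives the formula for the pivot.

Now let $r<t$, and suppose that $|T_{r+1}\triangle T_{r+1}'|>K_1$. Both sets cost $C$ by Lemma 3. After removing $j$ from them, Lemma 2(i) gives a cost-preserving exchange $E$ that avoids $j$. On $\mathcal G_t$,

$$w^r(E\cap T_{r+1})-w^r(E\cap T_{r+1}')\ge x.$$

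For $w'^{\,r}$ this difference is at most zero, by the optimality of $T_{r+1}'$. The two differences agree up to $o(x)$, which is a contradiction. ∎

*Step 1: near ties.* For $\varepsilon\ge x$, we claim that

$$P(\mathcal G_t,\ |w_j^t-a_j^t|\le\varepsilon)\lesssim\varepsilon.\tag{S.8}$$

Condition on everything except $\beta_j^{true}$. If some value of it gives $\mathcal G_t$, use that instance as the reference in Lemma 6. Since $a_j^t\ge\lambda_-$, the values giving the event in (S.8) lie in two intervals of length $O(\varepsilon)$. This proves the claim.

It follows that $P(\mathcal G_t\setminus\mathcal G_{t+1})\lesssim sx\le\ell^{-2}$. Hence w.h.p. $\mathcal G_t$ holds for all $t\le\ell+1$.

*Step 2: the upper bound.* Fix $t\ge1$ and $M\ge1$. Condition on everything except $(X_j,\beta_j^{true})$, and choose a reference instance in $\mathcal G_t\cap\{d_t\le M\}$ if one exists. Its increment $\Delta=\beta^t-\beta^{t-1}$ has $\|\Delta\|\lesssim\ell\sqrt M$ by Lemma 1(i). For every tame replacement, Lemma 6 gives

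$$z_j'^{\,t}-z_j'^{\,t-1}=-Y+O(\ell^2/\sqrt n),\qquad Y=\frac1nX_j'^\top\sum_{i\ne j}X_i\Delta_i.$$

Except with probability $2e^{-\ell^2/2}$, we have $|Y|\lesssim\ell^2\sqrt{M/n}$. A union bound over $j$ shows that, apart from an event of probability $2se^{-\ell^2/2}$,

$$\|w^t-w^{t-1}\|_\infty\lesssim\ell^3\sqrt{M/n}\qquad\text{on }\mathcal G_t\cap\{d_t\le M\}.$$

For $j\in T_{t+1}\triangle T_t$, the quantity $w_j-a_j$ changes sign between times $t-1$ and $t$. Lemma 2(ii) then gives $|w_j^t-a_j^t|\le\ell^4\sqrt{M/n}$. By (S.8) and Markov's inequality,

$$P\big(\mathcal G_t,\ d_t\le M,\ d_{t+1}>\ell^6s\sqrt{M/n}\big)\lesssim\ell^{-2}.$$

This is trivial for $M<1$, since $d_t=0$ implies $d_{t+1}=0$. Start from $d_1\le m_0$, take $M=\ell^{12}m_{t-1}$, and sum over $t\le\ell$. This gives $d_{t+1}\le\ell^{12}m_t$.

*Step 3: the lower bound.* Fix $M\ge\ell^8$ and $k\ge0$. Take an instance in

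$$\mathcal F=\mathcal G_{t+1}\cap\{d_t\ge M,\ d_{t+1}\le k\},$$

and resample $(X_j,\beta_j^{true})$. By Lemma 3 and (S.6), the entries of $\Delta$ on $T_t\triangle T_{t-1}$ are bounded away from zero. Hence $\sum_{i\ne j}\Delta_i^2\gtrsim M$. For $r=t-1,t$, put

$$\phi_r=\sum_{i\ne j}A_{ji}'(\beta_i^{true}-\beta_i^r)-\sqrt{a_j^r}.$$

The difference $\phi_t-\phi_{t-1}$ equals $-Y$ plus a constant, and $Y$ is symmetric. So, with probability at least $1/5$, the new column satisfies the tameness bounds and

$$|\phi_t-\phi_{t-1}|\gtrsim\sqrt{M/n}\ge x.$$

Both $\phi_r$ are then bounded. With conditional probability $\gtrsim\sqrt{M/n}$, the value $-\beta_j'$ falls in the middle third of the interval between them.

When this happens, Lemma 6 shows that

$$z_j'^{\,r}-\sqrt{a_j'^{\,r}}=\beta_j'+\phi_r+o(x)$$

has opposite signs at $r=t-1$ and $r=t$. Both scores are positive, since one exceeds $\sqrt{\lambda_-}$ and they differ by $o(1)$. Thus $j\in T_t'\triangle T_{t+1}'$. Lemma 6 also gives $d_{t+1}'\le k+2K_1$.

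The resampled instance has the original law. Summing over $j$ therefore yields

$$P(\mathcal F)\,s\sqrt{M/n}\lesssim\sum_{j\le s}P\big(j\in T_t\triangle T_{t+1},\ d_{t+1}\le k+2K_1\big)\le k+2K_1.\tag{S.9}$$

As long as $m_t\ge\ell^{12}$, take $M=\ell^{-4}m_{t-1}$ and $k=\ell^{-4}m_t$. Then $P(\mathcal F)\lesssim\ell^{-2}$. Since $d_1\ge C/K\ge\ell^{-4}m_0$, a sum over $t\le\ell$ completes the proof. ∎

### S5 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* By Theorem 2(a), w.h.p. $T^\dagger$ is the only fixed point. Thus $T_t=T^\dagger$ exactly when $d_{t+1}=0$. Let $t_0=\log_2\{\log(n/s)/\log(n/s^2)\}$. Then

$$\log m_t=(2^{t_0-t}-1)\log(n/s^2),\qquad\log(n/s^2)\ge13\log\ell.$$

Hence $m_t\ge\ell^{12}$ for $t\le t_0-1$, and $m_t<\ell^{-12}$ for $t\ge t_0+4$. Theorem 3 gives the first claim. If $n=s^{a+o(1)}$, then $m_t=s^{(a-1)2^{-t}-(a-2)+o(1)}$, and the sign of the exponent gives the second claim. ∎

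*Proof of Proposition 1.* The first HCR iterate is $\omega b_{T_1}$. Put $q_t=1-(1-\omega)^t$. Suppose that the $t$th iterate is supported on $T_1$, with entries within $2q_t\ell^{-4}$ of $q_tb_j$.

The gradient step is $\beta\mapsto(1-\omega)\beta+\omega(b-A\beta)$. By tameness, the new entries on $T_1$ are within $2q_{t+1}\ell^{-4}$ of $q_{t+1}b_j$. By tameness and (S.7), the other entries are $\omega\{b_j+o(1)\}$. Moreover, $q_{t+1}\ge\omega(2-\omega)\ge12\omega/11$.

Any other affordable set drops some $k\ge1$ members of $T_1$ and adds at most $Kk$ variables. The norm of $b$ on the dropped set is at least $\sqrt{k\lambda_-}$, and is at least its norm on the added set. The factor $12/11$ thus makes $T_1$ strictly better, which completes the induction.

Now let $n=o(s^3)$. Inequality (S.9) with $t=1$, $M=C/K$ and $k=0$ gives $P(d_2=0)\to0$. Hence w.h.p. $T_1\ne T^\dagger$.

For $T^*$, repeat Step 3 with $t=\lfloor\ell\rfloor$, using $\beta^{true}$ in place of the scores $z^{t-1}$. The pivot $a_j(\beta^{true})$ is independent of $\beta_j^{true}$, so w.h.p. $|w_j-a_j|\ge x$ for all $j$ at these scores. The exchange argument in Lemma 6 then shows that resampling one variable changes $T^*$ in at most $K_1$ places. The increment is now $\Delta=\beta^t-\beta^{true}$, and Lemma 3 gives $\sum_{i\ne j}\Delta_i^2\gtrsim s$. Thus (S.9), with $M\asymp s$ and $k=0$, gives

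$$P(T_{t+1}=T^*)\lesssim\sqrt{n/s^3}+o(1).$$

Since $T_{t+1}=T^\dagger$ w.h.p., the proof is complete. ∎

## References

Achlioptas, D. and A. Coja-Oghlan (2008). Algorithmic barriers from phase transitions. In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*.

Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing 35*, 855–881.

Borst, S., D. Dadush, S. Huiberts, and S. Tiwari (2023). On the integrality gap of binary integer programs with Gaussian data. *Mathematical Programming 197*, 1221–1263.

Bouchot, J.-L., S. Foucart, and P. Hitczenko (2016). Hard thresholding pursuit algorithms: number of iterations. *Applied and Computational Harmonic Analysis 41*, 412–435.

El Karoui, N., D. Bean, P. J. Bickel, C. Lim, and B. Yu (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences 110*, 14557–14562.

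Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis 49*, 2543–2563.

Huang, J., Y. Jiao, Y. Liu, and X. Lu (2018). A constructive approach to $L_0$ penalized regression. *Journal of Machine Learning Research 19*, 403–439.

Hyun, H. J. and X. Wang (in press). Fast cost-constrained high dimensional regression. *Statistica Sinica*. doi:10.5705/ss.202024.0331.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems 27*.

Mulmuley, K., U. V. Vazirani, and V. V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica 7*, 105–113.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing 24*, 227–234.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

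Yu, G., H. Fu, and Y. Liu (2022). High-dimensional cost-constrained regression via nonconvex optimization. *Technometrics 64*, 52–64.

Yuan, X.-T. and P. Li (2022). Stability and risk bounds of iterative hard thresholding. arXiv:2203.09413.

Yuan, X.-T., P. Li, and T. Zhang (2016). Exact recovery of hard thresholding pursuit. *Advances in Neural Information Processing Systems 29*, 3558–3566.
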